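# Global Convexification at Positive Temperature for Separable Nonconvex Problems with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs distribution of a separable problem with $n$ scalar variables and $m$ linear equality constraints, where each cost lies within a fixed distance of a strongly convex function. We construct a convex separable program with the same constraints whose solution map carries a log-concave density onto the Gibbs density multiplied by an $m\times m$ determinant. For costs on the real line with bounded second derivatives, this gives an exact sampling method that solves an expected number of convex programs independent of $n$, and a Poincaré inequality with the optimal exponential rate. If, in addition, every variable has a small enough share in the constraints, the transformed distribution is itself strongly log-concave. For weakly convex costs, possibly with bounds on the variables, the randomized proximal convexification procedure converges to the Gibbs distribution from every starting point, at a geometric rate independent of $n$ and of the constraint coefficients.

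**Key Words.** Convexification procedures, decomposition methods, conjugate functions, Gibbs distributions, logarithmic Sobolev inequalities, moment measures.

## 1. Introduction

Consider the separable problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^n f_i(\xi_i),\qquad \text{subject to}\quad Ax=b,\quad \xi_i\in I_i, \tag{1}$$

where $x=(\xi_1,\ldots,\xi_n)'$, the $I_i$ are intervals, and $A$ is an $m\times n$ matrix. Let $X$ be the feasible set. If the costs are convex, a Lagrange multiplier splits (1) into $n$ scalar problems. For nonconvex costs, Bertsekas (Ref. 1) proposed working with

$$f(x)+(1/2c)|y-x|^2, \tag{2}$$

which remains separable and becomes convex in $x$ for small $c$. His simplest iteration is

$$y_{k+1}=x(y_k,c), \tag{3}$$

where $x(y,c)$ minimizes (2) locally over $X$. He allowed nonlinear constraints and analyzed the method through a local conjugate function. His results leave a conflict: convexification calls for small $c$, while a large region of convergence calls for large $c$.

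One would like a convexification that is global, preserves separability, and has a cost governed by $m$ rather than $n$. For exact minimization this is too much to ask, since (1) contains the subset sum problem when $m=1$. We show that it is possible when the minimizer is replaced by the Gibbs distribution

$$\mu(dx)\ \propto\ \exp[-f(x)/T]\,dx,\qquad x\in X, \tag{4}$$

at any temperature $T>0$. This is the distribution sought by annealing methods.

Suppose that each $f_i$ lies within $\delta$ of a strongly convex function. Using one multiplier and one-dimensional integrations, we construct convex functions $F_i$ and consider

$$\text{minimize}\quad \sum_{i=1}^n F_i(\xi_i)-u'x,\qquad \text{subject to}\quad x\in X. \tag{5}$$

Our basic result is an identity. *When $u$ has a certain log-concave density, the solution of (5) has density (4) multiplied by an $m\times m$ determinant.* The nonconvexity of all $n$ costs is thereby confined to one small determinant. We draw four consequences. The first three assume that $I_i=R$ and that the $f_i''$ are uniformly bounded.

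(a) The Poincaré constant of $\mu$, which is the relaxation time of the associated diffusion, is at most $e^{(m+1)\delta/T}$ times a factor that grows polynomially in $1/T$ and does not depend on $n,A,b$. The coefficient $m+1$ is optimal.

(b) If no variable has a large share in the constraints, the transformed distribution is strongly log-concave even with the determinant included. The coefficient $m+1$ then drops to $1$.

(c) An exact sample from $\mu$ is obtained by solving (5) an expected number of times that is bounded independently of $n,A,b$.

(d) Suppose only that (2) is convex for small $c$, with arbitrary intervals $I_i$. Then the randomized form of (3) converges to $\mu$ *for every $c$ and every starting point*, at a geometric rate independent of $n,A,b$.

The classical global result in which $m$ replaces $n$ is the Shapley–Folkman estimate of the duality gap (Refs. 2, 3). It concerns the optimal value. For relaxation times, the general perturbation principle of Holley and Stroock (Ref. 4) gives the factor $e^{n\delta/T}$. Result (a) makes the corresponding replacement in this principle.

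Bounds independent of $n$ have been studied extensively for the single constraint $\sum\xi_i=b$, following a question of Varadhan (Refs. 5–7). Menz and Otto (Ref. 8) proved a logarithmic Sobolev inequality for identical costs that are bounded Lipschitz perturbations of a strongly convex function. They raised the case of different costs in their Remark 2.8. Fathi and Menz (Ref. 9) allowed the costs to differ by bounded linear terms, and Refs. 10, 11 treat certain interactions under the same constraint. We know of no earlier bound of this kind for a general constraint matrix. Our regularity hypothesis in (d) is a lower bound on curvature, which neither implies nor follows from the Lipschitz hypothesis of Ref. 8.

Several ingredients are borrowed. The conjugate of $F_i$ is the one-dimensional moment-measure potential of Cordero-Erausquin and Klartag (Ref. 12). Its links with Stein kernels and weighted Poincaré inequalities are due to Fathi and Klartag (Refs. 13, 14). The randomized form of (3) is the proximal sampler of Refs. 15, 16. The proof of (d) also uses the localization argument of Chen and Eldan (Ref. 17). The new point is that the moment-measure construction survives linear constraints, up to a determinant of order $m$.

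Vectors are columns, a prime on a vector or matrix denotes transposition, and $|\cdot|$ is the Euclidean norm. We write $a_i$ for the columns of $A$, $E$ for its null space, and $\Pi$ for the orthogonal projection onto $E$. Integrals over $X$ or $E$ use $(n-m)$-dimensional Lebesgue measure, and gradients of functions on these sets lie in $E$. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Convergence Analysis

The following assumption is in force throughout.

**Assumption 2.1.** The matrix $A$ has rank $m$, with $1\le m<n$. The intervals $I_i$ are open, $X$ is nonempty, and the $f_i$ are continuous. There are $\kappa>0$, $\delta\ge0$ and functions $g_i$ such that, on $I_i$,

$$g_i(\xi)-\kappa\xi^2/2\ \text{ is convex},\qquad 0\le f_i-g_i\le\delta .$$

By passing to an equivalent system of equations, we assume that $AA'=I$. We put

$$\ell_i=|a_i|^2,\qquad \ell=\max_i\ell_i .$$

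Then $0\le\ell_i\le1$ and $\sum\ell_i=m$, so $\ell_i$ measures the share of the $i$th variable in the constraints. The next two assumptions are used only where stated.

**Assumption 2.2.** For all $i$, we have $I_i=R$, $f_i$ is twice continuously differentiable, and $|f_i''|\le L$.

**Assumption 2.3.** For some $\rho\ge0$ and all $i$, the function $f_i(\xi)+\rho\xi^2/2$ is convex on $I_i$.

We first construct problem (5). Define the smoothed dual functional

$$q(\lambda)=-\lambda'b-T\sum_{i=1}^n\log\int_{I_i}\exp\{-[f_i(\xi)+\lambda'a_i\xi]/T\}\,d\xi .$$

It is smooth and concave. It tends to $-\infty$ as $|\lambda|\to\infty$, because $A$ has full rank and $\prod I_i$ contains a ball around a feasible point. Let $\lambda^*$ maximize $q$. Let $w_i$ be the probability density on $I_i$ proportional to

$$\exp\{-[f_i(\xi)+\lambda^{*\prime}a_i\xi]/T\},$$

and let $\bar\xi_i$ be its mean. The equation $\nabla q(\lambda^*)=0$ says that $\bar x=(\bar\xi_1,\ldots,\bar\xi_n)'$ is feasible. On $X$, the density of $\mu$ is proportional to $w(x)=\prod w_i(\xi_i)$.

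For $\xi\in I_i$, set

$$J_i(\xi)=\int_\xi^\infty(t-\bar\xi_i)w_i(t)\,dt,\qquad \tau_i(\xi)=J_i(\xi)/w_i(\xi). \tag{6}$$

These functions are positive. Define the strictly convex functions $F_i$ by

$$F_i''=1/\tau_i,\qquad F_i'(\bar\xi_i)=0,\qquad F_i(\bar\xi_i)=\log J_i(\bar\xi_i). \tag{7}$$

Let $F(x)=\sum F_i(\xi_i)$, and let $\tau(x)$ be the diagonal matrix with entries $\tau_i(\xi_i)$. Finally, put

$$p(u)=\sup_{x\in X}\{u'(x-\bar x)-F(x)\},\quad u\in E,\qquad\qquad D(x)=\det[A\tau(x)A'].$$

**Proposition 2.1.** For each $u\in E$, problem (5) has a unique solution $x(u)$. The map $u\mapsto x(u)$ is a $C^1$ diffeomorphism of $E$ onto $X$. The function $p$ is strictly convex, and

$$\nabla p(u)=x(u)-\bar x,\qquad \nabla^2p(u)=\tau-\tau A'(A\tau A')^{-1}A\tau\quad\text{on }E, \tag{8}$$

where $\tau$ is evaluated at $x(u)$. Under the substitution $x=x(u)$,

$$e^{-p(u)}\,du=D(x)\,w(x)\,dx. \tag{9}$$

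Consequently, $x(u)$ has distribution $\mu$ when $u$ has density proportional to $e^{-W(u)}$, where

$$W(u)=p(u)+\log D[x(u)].$$

The Hessian in (8) has the same form as that of the local conjugate in Ref. 1, Proposition 5.1. Here, however, the conjugate is single-valued and parametrizes the entire feasible set.

For a probability distribution $\nu=h\mu$, write

$$H(\nu|\mu)=\int\log h\,d\nu,\qquad \chi^2(\nu|\mu)=\operatorname{Var}_\mu h .$$

The Poincaré constant $C_P$ and the logarithmic Sobolev constant $C_{LS}$ are the smallest numbers such that

$$\chi^2(\nu|\mu)\le C_P\int|\nabla h|^2d\mu,\qquad H(\nu|\mu)\le \frac{C_{LS}}2\int|\nabla\log h|^2d\nu$$

for all Lipschitz densities $h$ that are bounded above and bounded away from zero. One always has $C_P\le C_{LS}$.

**Proposition 2.2.** Let Assumption 2.2 hold, and set

$$K=3(L/\kappa)(1+2\delta/T)^{1/2}e^{\delta/T}.$$

(i) We have $T/L\le\tau_i\le KT/L$ for all $i$, and

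$$C_P\le (T/L)K^{m+1},\qquad C_{LS}\le (T/L)K^{m+2}. \tag{10}$$

(ii) If $\ell\sqrt m\le 1/(2K^5)$, then $\nabla^2W\ge\frac12\nabla^2p$ on all of $E$. Thus $W$ is strongly convex, and

$$C_P\le 2KT/L,\qquad C_{LS}\le 2K^2T/L .$$

**Proposition 2.3.** Let Assumption 2.3 hold. Then

$$C_{LS}\le (T/\kappa)(2+\rho/\kappa)^{V},\qquad V=Cm(1+\delta/T)^2 .$$

We now randomize iteration (3). Starting from $y_0\in R^n$, draw $x_k$ from the density on $X$ proportional to

$$\exp\{-[f(x)+(1/2c)|y_k-x|^2]/T\}, \tag{11}$$

and set

$$y_{k+1}=x_k+(cT)^{1/2}\zeta_k, \tag{12}$$

where the $\zeta_k$ are independent standard normal vectors. Under Assumption 2.3 with $c\rho<1$, the density (11) is strongly log-concave, and (11), (12) reduce to (3) as $T\to0$.

**Proposition 2.4.** Let Assumption 2.2 or 2.3 hold, and let $c>0$ and $y_0$ be arbitrary. Let $\nu_k$ be the distribution of $x_k$, and put $R_0=(1/2cT)\int|x-y_0|^2d\mu$. Then

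$$H(\nu_k|\mu)\le R_0(1+cT/C_{LS})^{-k},\qquad \chi^2(\nu_k|\mu)\le e^{R_0}(1+cT/C_P)^{-k}.$$

By Propositions 2.2 and 2.3, these rates are bounded independently of $n,A,b$. Reducing $c$ slows the randomized iteration, but *it does not restrict the region of convergence*. If $R_0$ is polynomial in $n$ and the other parameters are fixed, $O(\log(n/\epsilon))$ iterations give relative entropy at most $\epsilon$.

Proposition 2.2(ii) covers the large problems for which decomposition is intended. If the shares $\ell_i$ are of order $m/n$, it applies for $m$ up to a small multiple of $n^{2/3}$, the multiple depending on $K$. For the constraint $\sum\xi_i=b$, it applies as soon as $n\ge2K^5$.

## 3. Proofs of the Propositions

Dividing $f$ by $T$, we take $T=1$. Translating, we take $\bar x=0$, so that $X\subset E$. The one-dimensional facts that we need are collected in Proposition 5.1 of the Appendix. We also use four standard results.

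**(A)** If $\nu\propto e^{-U}$ on a Euclidean space, $U$ is $C^2$, and $\nabla^2U>0$, then $\operatorname{Var}_\nu h\le\int\nabla h'(\nabla^2U)^{-1}\nabla h\,d\nu$ (Ref. 18).

**(B)** If $\nu\propto e^{-U}$ on a convex domain and $U-\alpha|x|^2/2$ is convex, with $\alpha>0$, then $C_{LS}(\nu)\le1/\alpha$ (the Bakry–Émery criterion; see Ref. 19).

**(C)** Multiplying a density by a function whose supremum is at most $\beta$ times its infimum, and normalizing, multiplies $C_P$ and $C_{LS}$ by at most $\beta$ (Ref. 4). Taking the image under a $\beta$-Lipschitz map multiplies them by at most $\beta^2$.

**(D)** If unit vectors $e_i\in E$ and numbers $c_i>0$ satisfy $\sum c_ie_ie_i'=I$ on $E$, then $\int_E\prod k_i(e_i'x)^{c_i}dx\le\prod(\int k_i)^{c_i}$ for all integrable $k_i\ge0$ (Ref. 20).

Since $AA'=I$, the Cauchy–Binet formula gives

$$D(x)=\sum_{|B|=m}(\det A_B)^2\prod_{i\in B}\tau_i(\xi_i),\qquad \sum_{|B|=m}(\det A_B)^2=1, \tag{13}$$

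where $A_B$ consists of the columns indexed by $B$.

**Proof of Proposition 2.1.** Let $\Phi(s)=\sum\Phi_i(s_i)$, where $\Phi_i$ is the convex conjugate of $F_i$. By Proposition 5.1(ii), $\Phi$ is $C^2$ and strictly convex on $R^n$, and $\nabla\Phi$ is the inverse of $\nabla F$. Since $\Phi$ attains its minimum at $0$, it is coercive.

Hence, for $u\in E$, the function $\lambda\mapsto\Phi(u+A'\lambda)$ has a unique minimizer $\lambda(u)$. The point $x=\nabla\Phi[u+A'\lambda(u)]$ lies in $\prod I_i$ and satisfies

$$Ax=0,\qquad \nabla F(x)=u+A'\lambda(u).$$

These are the optimality conditions for (5). Thus $x=x(u)$, and

$$p(u)=\nabla F(x)'x-F(x)=\Phi[\nabla F(x)]=\min_\lambda\Phi(u+A'\lambda). \tag{14}$$

Conversely, each $x\in X$ solves (5) for exactly one $u\in E$, namely $u=\Pi\nabla F(x)$. This inverse map is $C^1$, and its derivative is the positive definite operator

$$N=\Pi\,\tau(x)^{-1}\big|_E .$$

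So $x(u)$ is a diffeomorphism with derivative $N^{-1}$. Differentiating $p(u)=u'x(u)-F[x(u)]$ gives $\nabla p=x(u)$, and hence $\nabla^2p=N^{-1}$. The matrix $P$ displayed in (8) satisfies $AP=0$ and $\Pi\tau^{-1}P=\Pi$. It therefore equals $N^{-1}$ on $E$.

In an orthonormal basis adapted to $E$ and to the rows of $A$, the matrices $N$ and $A\tau A'$ are complementary diagonal blocks of $\tau^{-1}$ and $\tau$. Jacobi's identity for complementary minors gives

$$\det N=D(x)/\det\tau(x).$$

By (14) and Proposition 5.1(ii),

$$e^{-p(u)}=\prod J_i(\xi_i)=w(x)\det\tau(x).$$

Multiplying the last two equations proves (9). □

**Proof of Proposition 2.2.** Rescale all variables by a common factor so that $L=1$. Comparing growth at infinity shows that $\kappa\le1$, and so $K\ge3$. By Proposition 5.1(ii) and (iv),

$$1\le\tau_i\le K,\qquad |\tau_i'|\le K^2,\qquad |\tau_i''|\le2K^2. \tag{15}$$

(i) From (13), (15), and $\nabla^2p=N^{-1}$, we obtain

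$$1\le D\le K^m,\qquad I\le\nabla^2p\le KI .$$

Let $\tilde\mu$ be the distribution proportional to $D\mu$. By (9), it is the image under $\nabla p$ of the distribution proportional to $e^{-p}$. Applying (A) to $h\circ\nabla p$ yields

$$\operatorname{Var}_{\tilde\mu}h\le\int\nabla h'\,\nabla^2p\,\nabla h\,d\tilde\mu\le K\int|\nabla h|^2d\tilde\mu .$$

Since $\nabla p$ is $K$-Lipschitz, (B) and (C) give $C_{LS}(\tilde\mu)\le K^2$. Removing the factor $D$ by (C) proves (10).

(ii) Fix $u,d\in E$. Let $x(t)=x(u+td)$ and $s(t)=\nabla F[x(t)]$. These curves are $C^2$, because the $\tau_i$ are. Dots denote derivatives in $t$. We have $\dot x=\tau\dot s\in E$ and $\Pi\dot s=d$. Hence

$$Q:=d'\nabla^2p\,d=d'\dot x=\dot s'\dot x=\sum\tau_i\dot s_i^2 .$$

Furthermore, $\Pi\ddot s=0$, $A\ddot x=0$, and $\ddot\xi_i=\tau_i\ddot s_i+\tau_i\tau_i'\dot s_i^2$. Solving for $\ddot s$ and using $A\tau A'\ge I$, we find

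$$\ddot s=-A'(A\tau A')^{-1}\sum a_i\tau_i\tau_i'\dot s_i^2,\qquad |\ddot s|\le\sqrt\ell\,K^2Q .$$

By (13), $\log D$ is a convex function of the variables $r_i=\log\tau_i$. Its partial derivatives are

$$\omega_i=\tau_i\,a_i'(A\tau A')^{-1}a_i .$$

They satisfy $0\le\omega_i\le K\ell$ and $\sum\omega_i=m$, so $|\omega|^2\le K\ell m$. Along the curve, $\dot r_i=\tau_i'\dot s_i$ and $\ddot r_i=\tau_i''\tau_i\dot s_i^2+\tau_i'\ddot s_i$. Therefore

$$\frac{d^2}{dt^2}\log D\ \ge\ \sum\omega_i\ddot r_i\ \ge\ -2K^3\ell Q-K^2|\omega|\,|\ddot s|\ \ge\ -(2K^3+K^{9/2})\,\ell\sqrt m\,Q .$$

For $K\ge3$, we have $2K^3+K^{9/2}\le K^5$, so the last expression is at least $-Q/2$. This proves $\nabla^2W\ge\frac12\nabla^2p$. The distribution $\mu$ is the image under $\nabla p$ of the distribution proportional to $e^{-W}$, and the two bounds follow from (A)–(C) as in part (i). □

Without Assumption 2.2, the determinant $D$ need not be bounded away from zero. We then use (9) in integrated form to bound the normalizing constant of $\mu$ from below. For exponential weights, estimates of this constant within a factor $C^m$ were obtained in Ref. 22.

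**Lemma 3.1.** Under Assumption 2.1 alone, the covariance matrix of $\mu$ is at most $(V/\kappa)I$, where $V=Cm(1+\delta)^2$.

**Proof.** *Step 1: an upper bound for integrals over $E$.* For bounded integrable $h_i\ge0$,

$$\int_E\prod h_i(\xi_i)\,dx\le e^{m/2}\prod\Big(\int h_i\Big)^{1-\ell_i}(\sup h_i)^{\ell_i}. \tag{16}$$

This is a known consequence of (D); compare Refs. 20, 21. Indeed, put $c_i=1-\ell_i$, and write the projection onto $E$ of the $i$th coordinate vector as $\sqrt{c_i}\,e_i$. If $c_i=0$, then $\xi_i=0$ on $E$, and we bound the factor by $\sup h_i$. For the other indices, apply (D) to $k_i(t)=h_i(\sqrt{c_i}\,t)^{1/c_i}$. We have

$$\Big(\int k_i\Big)^{c_i}\le c_i^{-c_i/2}\Big(\int h_i\Big)^{c_i}(\sup h_i)^{\ell_i},$$

and $c_i^{-c_i}\le e^{\ell_i}$. This proves (16).

*Step 2: a lower bound for the normalizing constant.* Rescale each variable separately so that $\sup w_i=1$, and choose a constraint matrix with orthonormal rows for the rescaled problem. In this step, all symbols refer to that problem. The means are still zero, so Proposition 2.1 applies with the rescaled densities. We claim that

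$$Z:=\int_Xw\,dx\ge e^{-Cm(1+\delta)}. \tag{17}$$

Let $s$ have the product density $e^{-\Phi}$. By Proposition 5.1(iii), its coordinates have variances at most $C$. By Chebyshev's inequality, $As$ lies with probability at least $1/2$ in a ball of $R^m$ of radius $C\sqrt m$. Such a ball has volume at most $C^m$. On the other hand, by (14), the density of $As$ at any point $\eta$ is

$$\int_Ee^{-\Phi(u+A'\eta)}du\le\int_Ee^{-p(u)}du .$$

Combining these facts with (9), we obtain

$$\int_XDw\,dx=\int_Ee^{-p}du\ge C^{-m}. \tag{18}$$

Next, (13) and Jensen's inequality give

$$D^2\le\sum_B(\det A_B)^2\prod_{i\in B}\tau_i^2 .$$

For each $B$, apply (16) with $h_i=\tau_i^2w_i$ for $i\in B$ and $h_i=w_i$ otherwise. The factors with $i\notin B$ equal $1$. Each of the other $m$ factors is at most $e^{C(1+\delta)}$, by Proposition 5.1(iii). Hence

$$\int_XD^2w\,dx\le e^{Cm(1+\delta)}. \tag{19}$$

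Since $(\int Dw)^2\le Z\int D^2w$, inequalities (18) and (19) imply (17).

*Step 3: exponential moments.* Let $v=(4\delta+2)/\kappa$ and $\theta\in R^n$. In the original variables, Proposition 5.1(i) gives

$$\int e^{\theta_i\xi}w_i\,d\xi\le e^{v\theta_i^2},\qquad \frac{\sup(e^{\theta_i\xi}w_i)}{\sup w_i}\le e^{\delta+1/2+v\theta_i^2}.$$

Both left sides are unchanged when $\xi$ is rescaled and $\theta_i$ is rescaled inversely. We may therefore use them in (16) for the rescaled problem. Dividing by $Z$, and recalling that the exponents $\ell_i$ sum to $m$, we get in the original variables

$$\int e^{\theta'x}d\mu\le e^{M+v|\theta|^2},\qquad M=Cm(1+\delta).$$

For a unit vector $d$, it follows that $\mu\{|d'x|>t\}\le2e^{M-t^2/4v}$. Integrating the minimum of this bound and $1$ gives $\int(d'x)^2d\mu\le4v(M+2)$, which proves the lemma. □

**Proof of Proposition 2.3.** For $t\ge0$ and $y\in E$, let

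$$\mu_{t,y}\ \propto\ \exp(y'x-t|x|^2/2)\,\mu .$$

For $t=1/c$, these are the distributions (11). Because the added terms are separable, Assumption 2.1 holds for $\mu_{t,y}$ with $\kappa+t$ in place of $\kappa$. By Lemma 3.1, its covariance is at most $\alpha(t)I$ for every $y$, where $\alpha(t)=V/(\kappa+t)$.

This covariance is the Hessian in $y$ of the logarithm of the normalizing constant. Hence, if $z$ is the mean of $\mu_{t,y}$,

$$\log\int e^{\theta'(x-z)}d\mu_{t,y}\le\alpha(t)|\theta|^2/2,\qquad\theta\in E .$$

By the variational formula for relative entropy, any distribution $\sigma$ on $X$ with mean $\tilde z$ satisfies

$$|\tilde z-z|^2\le2\alpha(t)H(\sigma|\mu_{t,y}). \tag{20}$$

The rest is the argument of Ref. 17. Let $\nu=h\mu$, with $h$ as in the definition of $C_{LS}$. Draw $x$ from $\nu$, and let $Y_t=tx+B_t$, where $B_t$ is an independent Brownian motion in $E$. Put $\mu_t=\mu_{t,Y_t}$. The conditional distribution of $x$ given the path of $Y$ up to time $t$ is $\nu_t\propto h\mu_t$. Let $z_t$ and $\tilde z_t$ be the means of $\mu_t$ and $\nu_t$.

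In its own filtration, $Y$ has drift $\tilde z_t$. It would have drift $z_t$ if $x$ were drawn from $\mu$. The chain rule for relative entropy and Girsanov's formula give

$$H(\nu|\mu)=G(t)+\tfrac12\int_0^t\mathbb E|\tilde z_r-z_r|^2dr,\qquad G(t)=\mathbb E\,H(\nu_t|\mu_t).$$

By (20), $G'\ge-\alpha G$ almost everywhere. At $t_1=\rho+\kappa$, we obtain

$$H(\nu|\mu)\le\exp\Big(\int_0^{t_1}\alpha\,dt\Big)G(t_1)=(2+\rho/\kappa)^V\,G(t_1).$$

By Assumption 2.3, the potential of $\mu_{t_1}$ is strongly convex with modulus $\kappa$. Since $\mathbb E\,\nu_{t_1}=\nu$, result (B) gives

$$G(t_1)\le(1/2\kappa)\int|\nabla\log h|^2d\nu .\qquad\square$$

**Proof of Proposition 2.4.** The density of $\nu_0$ with respect to $\mu$ is proportional to $e^{-|y_0-x|^2/2c}$. By Jensen's inequality, it is at most $e^{R_0}$. This proves both estimates for $k=0$.

The contraction is the forward half of the argument in Ref. 16. Only the projection of $y_{k+1}$ onto $E$ affects (11). Let $\nu^t$ and $\mu^t$ be the convolutions of $\nu_k$ and $\mu$ with the centered normal distribution on $E$ of covariance $tI$, and let $h_t=d\nu^t/d\mu^t$. The constants of $\mu^t$ are at most $C_P+t$ and $C_{LS}+t$, since both are subadditive under convolution. For $t>0$, the heat flow identities of Ref. 16 give

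$$\frac d{dt}H(\nu^t|\mu^t)=-\frac12\int|\nabla\log h_t|^2d\nu^t\le-\frac{H(\nu^t|\mu^t)}{C_{LS}+t},$$

$$\frac d{dt}\chi^2(\nu^t|\mu^t)=-\int|\nabla h_t|^2d\mu^t\le-\frac{\chi^2(\nu^t|\mu^t)}{C_P+t}.$$

Integration over $(0,c]$ yields the stated factors. Step (11) maps $\nu^c$ to $\nu_{k+1}$ and, by Bayes' rule, maps $\mu^c$ to $\mu$. A Markov transition increases neither divergence. □

## 4. Computational Aspects and Examples

**Exact Sampling by Convex Programs.** Suppose that $0<\tau_-\le\tau_i\le\tau_+$ for all $i$. Once $\lambda^*$ has been found, repeat the following steps until a point is accepted.

*Step 1.* Each subsystem independently draws $z_i$ from $w_i$ and sets $s_i=F_i'(z_i)$.

*Step 2.* Solve (5) with $u=s$. Let $x$ be the solution, and define the multiplier $\lambda$ by $s=\nabla F(x)+A'\lambda$.

*Step 3.* Accept $x$ with probability

$$\frac{\tau_-^m}{D(x)}\;e^{-\tau_+|\lambda|^2/2}\prod_{i=1}^n\frac{J_i(\xi_i)}{J_i(z_i)}. \tag{21}$$

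Step 2 can be carried out by a primal–dual method, whose Newton matrix is the $m\times m$ matrix $A\tau A'$. Correcting a randomly perturbed optimization problem by a Jacobian is a familiar device (Ref. 23). What matters here is the bound on the number of trials. We regard $\lambda^*$, the scalar operations, and the solution of (5) as exact.

**Proposition 4.1.** The accepted point has distribution $\mu$, and the expected number of trials is at most $(\tau_+/\tau_-)^{3m/2}$. Under Assumption 2.2, one may take $\tau_+/\tau_-=K$.

**Proof.** Take $\bar x=0$. By Proposition 5.1(ii), $s$ has density $e^{-\Phi}$. Put $u=\Pi s$. Then $x=x(u)$ and $s=u+A'[\lambda(u)+\lambda]$, so the change from $s$ to $(u,\lambda)$ preserves Lebesgue measure. The product in (21) equals $e^{\Phi(s)-p(u)}$. By (14) and the bounds $\tau_-\le\Phi_i''\le\tau_+$,

$$\tau_-|\lambda|^2/2\le\Phi(s)-p(u)\le\tau_+|\lambda|^2/2. \tag{22}$$

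Since $D\ge\tau_-^m$, expression (21) is at most $1$. The unnormalized density of accepted pairs $(u,\lambda)$ is

$$\tau_-^m\,e^{-W(u)}e^{-\tau_+|\lambda|^2/2},$$

so the accepted point has distribution $\mu$ by Proposition 2.1. The probability of acceptance is at least

$$(\tau_-/\tau_+)^m(2\pi/\tau_+)^{m/2}\int_Ee^{-p}du .$$

By (22), $1=\int e^{-\Phi}\le(2\pi/\tau_-)^{m/2}\int_Ee^{-p}$, and the result follows. □

The same method implements step (11). Under Assumption 2.2, take $c=1/(2mL)$. The costs in (11) then have second derivatives between $(2m-1)L$ and $(2m+1)L$. By Proposition 5.1(iv), the expected number of trials per iteration is at most

$$[(2m+1)/(2m-1)]^{3m/2}\le3^{3/2}<6 .$$

**Relation to the Optimal Value.** Let Assumption 2.2 hold, and let $x^*$ solve (1) with value $f^*$. Let $\hat x$ minimize $\sum g_i$ over $X$. On $X$,

$$\max\{0,\ \kappa|x-\hat x|^2/2-n\delta\}\le f(x)-f^*\le L|x-x^*|^2/2 .$$

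The maximum is at least $T/(T+\delta)$ times its second entry. Two Gaussian integrals then give

$$\int e^{(f-f^*)/2T}d\mu\le[2e(L/\kappa)(1+\delta/T)]^{n/2}.$$

By Jensen's inequality, the mean excess cost per variable under $\mu$ is at most $T\log[2e(L/\kappa)(1+\delta/T)]$. A prescribed accuracy per variable thus corresponds to a temperature independent of $n$. If only one nearly optimal point is wanted, we claim no advantage over the method of Ref. 3. Our results concern the whole distribution (4) and the convergence of the proximal iteration to it.

**Example 4.1.** This example shows that the exponent in the first bound of (10) is optimal. Let $n=m+1$, impose $\xi_1=\cdots=\xi_n$, and take

$$f_i(\xi)=\kappa\xi^2/2+\delta e^{-\xi^2/r^2},\qquad\delta>0 .$$

All three assumptions hold, with constants independent of $m$ and $T$. For small $r$, the function $f_1$ has two symmetric minima. They are separated by a barrier of height $\Delta=\delta-\min f_1$, and $\Delta\to\delta$ as $r\to0$.

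Under $\mu$, the common coordinate has density proportional to $e^{-\beta f_1}$, where $\beta=(m+1)/T$. For small $\epsilon$, let $h$ be $\xi_1/\epsilon$ truncated to $[-1,1]$. As $\beta\to\infty$, its variance tends to $1$, while

$$\int|\nabla h|^2d\mu\le\epsilon^{-2}\mu\{|\xi_1|\le\epsilon\}.$$

Laplace's estimate, followed by $\epsilon\to0$, yields

$$\liminf_{\beta\to\infty}\beta^{-1}\log C_P\ge\Delta .$$

On the other hand, (10) gives $\limsup_{T\to0}T\log C_P\le(m+1)\delta$. The coefficient $m+1$ therefore cannot be reduced. Letting $m\to\infty$ at fixed $T$ shows that exponential dependence on $m$ is also unavoidable in Proposition 2.3, and that Proposition 2.2(ii) needs a hypothesis on $A$.

**Example 4.2.** Let $f(x)=|x|^2$, with the separable nonlinear constraint $\xi_1^2-\xi_2^2=1$. The feasible set has two components of equal probability, so $C_P=\infty$. Thus Propositions 2.2 and 2.3 do not extend to the general nonlinear constraints of Ref. 1.

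## 5. Appendix: Conjugate Functions of One-Dimensional Densities

Let $w=e^{-f}$ be a continuous probability density with mean zero on an open interval $I$, extended by zero outside $I$. Assume that $0\le f-g\le\delta$, where $g-\kappa\xi^2/2$ is convex. Define $J,\tau,F$ by (6), (7), and let $\Phi$ be the conjugate of $F$. Since the mean is zero,

$$J(\xi)=\int_\xi^\infty tw(t)\,dt=-\int_{-\infty}^\xi tw(t)\,dt. \tag{23}$$

Hence $J$ is positive on $I$ and tends to zero at both ends. Put

$$v=(4\delta+2)/\kappa,\qquad K_0=3e^\delta(1+2\delta)^{1/2}/\kappa .$$

**Proposition 5.1.**

(i) For every real $\theta$, we have $\int e^{\theta\xi}w\le e^{v\theta^2/2}$ and $\sup(e^{\theta\xi}w)\le e^{\delta+1/2+v\theta^2}\sup w$.

(ii) We have $\tau\le K_0$. The map $F'$ is a $C^1$ diffeomorphism of $I$ onto $R$, and

$$\Phi''[F'(\xi)]=\tau(\xi),\qquad e^{-\Phi[F'(\xi)]}=J(\xi).$$

If $\xi$ has density $w$, then $F'(\xi)$ has density $e^{-\Phi}$.

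(iii) Suppose that $\sup w=1$. Then the integral and the supremum of $\tau^2w$ are at most $e^{C(1+\delta)}$, and $\int s^2e^{-\Phi(s)}ds\le C$. These bounds do not involve $\kappa$.

(iv) Suppose that $I=R$ and that $f''$ is continuous and bounded. If $f''\le L$, then $\tau\ge1/L$. If $f''\ge\gamma>0$, then $\tau\le1/\gamma$. If $|f''|\le1$, then $|\tau'|\le K_0^2$ and $|\tau''|\le2K_0^2$.

**Proof.** Extend $g$ to the closure of $I$ by its limits, and by $+\infty$ outside. Let $\xi_0$ be its minimizer. The function $g(\xi)-\kappa(\xi-\xi_0)^2/2$ is convex and is minimized at $\xi_0$, so it is monotone on each side of $\xi_0$. Thus, for $\xi\in I$ with $r=\xi-\xi_0\ge0$, and for $t\ge0$,

$$w(\xi+t)/w(\xi)\le e^\delta e^{-\kappa rt-\kappa t^2/2}. \tag{24}$$

Pointwise estimates below are proved for $\xi\ge\xi_0$. The other case follows by reflection and (23).

(i) Under the probability density proportional to $e^{-g}$, the monotonicity just noted shows that $|\xi-\xi_0|$ is stochastically smaller than the absolute value of a centered normal variable of variance $1/\kappa$. So $\exp[\kappa(\xi-\xi_0)^2/4]$ has mean at most $\sqrt2$ under that density, and at most $\sqrt2\,e^\delta$ under $w$. By Jensen's inequality,

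$$\operatorname{Var}_w\xi+\xi_0^2=\int(\xi-\xi_0)^2w\,d\xi\le v. \tag{25}$$

Adding a linear function to $f$ and $g$ preserves $\kappa$ and $\delta$, and hence the variance bound. Therefore $\log\int e^{\theta\xi}w$ has second derivative at most $v$, which gives the first inequality. For the second, use

$$w(\xi)\le e^\delta(\sup w)\,e^{-\kappa(\xi-\xi_0)^2/2},\qquad \theta\xi_0+\theta^2/2\kappa\le1/2+v\theta^2 .$$

(ii) By (25), $|\xi_0|\le\sqrt v$. Hence (24) gives

$$\tau(\xi)\le e^\delta\int_0^\infty(\sqrt v+r+t)\,e^{-\kappa rt-\kappa t^2/2}dt\le e^\delta\Big[\sqrt{\frac{\pi v}{2\kappa}}+\frac1\kappa\Big]\le K_0. \tag{26}$$

It follows that $F'$ is unbounded at an infinite end of $I$. At a finite end, the same conclusion follows from $F''=-J'/(\xi J)$ and $J\to0$. So $F'$ is a diffeomorphism onto $R$, with inverse $\Phi'$, and $\Phi''\circ F'=\tau$.

The function $\Phi[F'(\xi)]=\xi F'(\xi)-F(\xi)$ has derivative $\xi/\tau=-J'/J$ and equals $-\log J(0)$ at zero. It therefore equals $-\log J$. The density of $F'(\xi)$ at the corresponding point is $w\tau=J$, as claimed.

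(iii) Put $\beta=e^{1+\delta}$. Since $w\le e^{-g}\le e^\delta w$, we have

$$1\le e^{-g(\xi_0)}\le e^\delta,\qquad \int e^{-g}\le e^\delta .$$

Hence $g(\xi_0+\beta)\ge g(\xi_0)+1$, for otherwise the integral would exceed $\beta/e$. By convexity, $g(\xi+t)-g(\xi)\ge t/\beta-1$ for $\xi\ge\xi_0$ and $t\ge0$. Therefore

$$w(\xi+t)/w(\xi)\le\beta e^{-t/\beta},\qquad w(\xi)\le\beta e^{-|\xi-\xi_0|/\beta}.$$

The second inequality and the zero mean give $|\xi_0|\le2\beta^3$. The first then gives

$$\tau(\xi)\le\beta^2(|\xi|+\beta)\le\beta^2(|\xi-\xi_0|+3\beta^3).$$

The integral and the supremum of $\tau^2w$ are thus bounded by a fixed polynomial in $\beta$.

Since $w\le1$, we have $J(0)=\frac12\int|\xi|w\ge1/8$. The log-concave probability density $e^{-\Phi}$ attains its maximum $J(0)$ at zero. The same convexity argument gives

$$e^{-\Phi(s)}\le J(0)\exp[1-J(0)|s|/e],$$

which bounds its second moment by an absolute constant.

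(iv) We have $\int f'w=0$ and $w(\xi)=\int_\xi^\infty f'w$. If $f''\le L$, the function $Lt-f'(t)$ is nondecreasing and has mean zero. Its integral against $w$ over $(\xi,\infty)$ is therefore nonnegative, that is, $LJ\ge w$. The same argument applied to $f'(t)-\gamma t$ gives $w\ge\gamma J$.

Now let $|f''|\le1$. Then $\kappa\le1$, $v\ge2$, and $K_0\ge3$. Differentiating $\tau w=J$ yields

$$\tau'=\tau f'-\xi,\qquad \tau''=\tau'f'+\tau f''-1,\qquad (\tau'w)'=(\tau f''-1)w .$$

The product $\tau'w$ vanishes at infinity, because $\tau'$ grows at most linearly. Integrating the last identity, and using (24) and the bound on the integral in (26), we obtain

$$|\tau'(\xi)|\le(K_0+1)\,e^\delta\int_0^\infty e^{-\kappa rt-\kappa t^2/2}dt\le\frac{(K_0+1)K_0}{r+\sqrt v}\le K_0^2 .$$

Since $f'$ is 1-Lipschitz with mean zero, (25) gives $|f'(\xi)|\le r+\sqrt v$. Hence $|\tau'f'|\le(K_0+1)K_0$, and

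$$|\tau''|\le(K_0+1)^2\le2K_0^2 .\qquad\square$$
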